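\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\id}{id}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Big pieces of Lipschitz graphs up to a bi-Lipschitz map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which sets can be given Big Pieces of Lipschitz Graphs (BPLG) by a bi-Lipschitz map. The question comes from the regularity theory of Plateau-quasi-minimizers in bi-Lipschitz images of a convex set. Uniform rectifiability is necessary, and we prove that it is sufficient in dimension one and in no other dimension. Every one-dimensional uniformly rectifiable set acquires BPLG under an almost isometric homeomorphism of the ambient space. For each $d\geqslant2$, we construct a compact uniformly rectifiable set of dimension $d$ in $\R^{d+1}$ none of whose bi-Lipschitz images, in any Euclidean space, has BPLG.
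\end{abstract}

\tableofcontents

\section{Introduction}

Surfaces that minimize area only up to a constant factor need not be smooth, and their regularity is expressed through quantitative rectifiability. David and Semmes \cite{DS98} showed that the boundary of a quasi-minimizer of perimeter satisfies Condition B: it is Ahlfors regular, and every ball centered on it contains a ball of comparable radius on each side. By a theorem of David \cite{Dav88}, such a boundary has Big Pieces of Lipschitz Graphs (BPLG), and is therefore uniformly rectifiable. Machefert \cite{Mac25} obtained these properties up to the boundary for quasi-minimizers of Plateau's problem in a convex set, and transferred them to bi-Lipschitz images of convex sets.

This transfer brings out a difference between the notions involved. Quasi-minimality, Condition B and uniform rectifiability are bi-Lipschitz invariant. The same is stated for BPLG in \cite[Lemma 7.12]{Mac25}. That statement is correct for the surfaces to which it is applied, but not for all sets (see Section~\ref{sec:appl}). Indeed, the standard uniformly rectifiable sets without uniform BPLG constants, due to Hrycak, admit uniformly bi-Lipschitz embeddings into a line \cite[Appendix A]{Azz21}. In that example the lack of graphs is due only to the way the set sits in space. We ask whether this is always so:
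\begin{center}
\emph{Is every uniformly rectifiable set a bi-Lipschitz image of a set with BPLG?}
\end{center}

To our knowledge this question has not been considered. The closest result is due to Azzam and Schul \cite[Theorem II and Corollary 1.10]{AS12}. In each ball, a big piece of a uniformly rectifiable set lies on a bi-Lipschitz image of $\R^d$, and hence on a set with BPLG. Their map depends on the ball, whereas we need one map for all balls. The characterizations of BPLG by projections \cite{DS93b,MO18,Orp21} concern a fixed embedding.

\medskip
\textbf{Definitions and main results.}
Fix an integer $d\geqslant1$. For a Borel set $X\subset\R^N$ and a ball $B$ of radius $r$, we set
\[
\Theta(X,B):=\sup\big\{\Ha^d\big(X\cap B\cap\psi([0,r]^d)\big)\ :\ \psi:[0,r]^d\to\R^N\text{ is $1$-Lipschitz}\big\}.
\]
This quantity is monotone in $X$ and in $B$.

\begin{definition}
A closed set $E\subset\R^N$ with $\diam E>0$ is Ahlfors regular of dimension $d$ if there is $C$ such that $C^{-1}r^d\leqslant\Ha^d(E\cap B)\leqslant Cr^d$ for every ball $B=B(x,r)$ with $x\in E$ and $0<r<\diam E$. Such a set
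\begin{itemize}
\item is uniformly rectifiable if $\Theta(E,B)\geqslant cr^d$ for all these balls;
\item has BPLG if for each of them there is a rotated $d$-dimensional $C$-Lipschitz graph $\Gamma$ with $\Ha^d(E\cap B\cap\Gamma)\geqslant cr^d$;
\item has big projections if for each of them some orthogonal projection of $E\cap B$ onto a $d$-plane has measure at least $cr^d$.
\end{itemize}
The constants $c,C>0$ must not depend on the ball.
\end{definition}

Allowing $C$-Lipschitz maps $\psi$ gives the same notion of uniform rectifiability, as one sees by subdividing the cube. By \cite{DS91} it is also the notion used in \cite{Mac25}.

In dimension one the answer to our question is positive, and the map can be taken global and close to the identity.

\begin{thm}[Dimension one]\label{th:A}
Let $E\subset\R^N$ be uniformly rectifiable of dimension $1$ and let $0<\varepsilon<1$. There is a bi-Lipschitz homeomorphism $\Phi$ of $\R^N$ with $\Lip(\Phi-\id)\leqslant\varepsilon$ such that $\Phi(E)$ has BPLG. The constants depend only on $N$, $\varepsilon$ and the constants of $E$.
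\end{thm}

In higher dimension the answer is negative. This is so even for maps defined only on the set, with any distortion and any Euclidean target.

\begin{thm}[Higher dimension]\label{th:B}
Let $d\geqslant2$. There is a compact uniformly rectifiable set $E\subset\R^{d+1}$ of dimension $d$ with the following property. For every $m$, every Lipschitz map $f:E\to\R^m$ and every $\varepsilon>0$, there are $p\in E$ and $0<r<1$ such that
\begin{equation}\label{eq:collapse}
\big|A\big(f(E\cap B(p,r))\big)\big|\leqslant\varepsilon r^d\quad\text{for all linear }A:\R^m\to\R^d\text{ with }\|A\|\leqslant1 .
\end{equation}
In particular, no bi-Lipschitz image of $E$ in a Euclidean space has big projections or BPLG.
\end{thm}

Thus, for $d\geqslant2$, the sets that are bi-Lipschitz equivalent to a set with BPLG form a class strictly between BPLG and uniform rectifiability.

\begin{rmk}
Every ball of a uniformly rectifiable set has a big piece that carries a bi-Lipschitz chart with values in $\R^d$. For the set of Theorem~\ref{th:B}, these charts cannot all be restrictions of finitely many Lipschitz maps defined on $E$, or of bounded linear combinations of such maps.
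\end{rmk}

\textbf{Comments on the proof.}
Theorem~\ref{th:A} is proved in Section~\ref{sec:one}. We first show that a small Lipschitz perturbation makes the image of one given piece of $E$ large. This has to be done in every cube of a Carleson family, and the Lipschitz constants must not add up. We choose the pieces so that a closed polygon visiting them spends a quarter of its length moving between pieces. The perturbations can then be glued by adding constants.

Theorem~\ref{th:B} is proved in Sections~\ref{sec:tower} and~\ref{sec:counter}. Affine maps cannot repair Hrycak's sets, so we force every Lipschitz map to be almost affine on a copy of one of them. We use the rigidity of a map near a segment on which its stretch is almost maximal. This idea is due to Fitzpatrick and Preiss \cite{Fit84,Pre90} in differentiability theory. Repeatedly inserting a pattern along such segments is the method of Burago and Kleiner \cite{BK98}; see also \cite{McM98}.

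This rigidity gives only invariance in the direction of the segment. The new ingredient is a long thin \emph{tower}, whose cross-sections display the dyadic cubes of $[0,1]^d$ one after another. Only one chain of cubes is present at each height, so the tower satisfies uniform measure bounds. But a map that is invariant along the tower defines a single Lipschitz map on the solid cube $[0,1]^d$, and Rademacher's theorem applies to that map.

\medskip
\textbf{Notations.}
We write $|X|$ for Lebesgue measure and $\omega_d$ for the volume of the unit ball of $\R^d$. The ball $B(x,r)$ is open. Segments are closed and have positive length. The \emph{stretch} of a map $f$ on a segment $I=[a,b]$ is $\str(f,I):=|f(a)-f(b)|/|a-b|$. If $I$ is cut into finitely many segments, one of them has stretch at least $\str(f,I)$. Lipschitz maps are extended by the theorems of McShane and Kirszbraun.

\section{Preliminary}

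\subsection{Classical results on uniformly rectifiable sets}

Clearly BPLG implies big projections. The converse holds for Ahlfors regular sets that satisfy the weak geometric lemma, as uniformly rectifiable sets do.

\begin{prop}[{\cite[Theorem 1.14]{DS93b}}]\label{prop:proj}
A uniformly rectifiable set with big projections has BPLG, with controlled constants.
\end{prop}

Let $E$ be an unbounded Ahlfors regular set of dimension $1$. It carries a system $\Delta$ of dyadic cubes \cite{DS91,DS93a}. These form nested Borel partitions of $E$, and a cube $Q$ of generation $j\in\mathbb Z$ has diameter and measure comparable to $\ell(Q):=2^{-j}$. A family $\mathcal Q\subset\Delta$ is a \emph{Carleson family} with constant $M$ if
\[
\sum_{Q\in\mathcal Q,\ Q\subset R}\ell(Q)\leqslant M\ell(R)\qquad\text{for all }R\in\Delta.
\]
A \emph{tree} is a family $S\subset\Delta$ with a top cube containing all the others, such that every cube between a member of $S$ and the top is in $S$, and each member has either all or none of its children in $S$. Members with no child in $S$ are called \emph{minimal}.

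\begin{prop}[\cite{DS91}; see also \cite{DS93a}]\label{prop:DS}
Let $E$ be unbounded and uniformly rectifiable of dimension $1$. The following hold with controlled constants.
\begin{enumerate}
\item[(a)] (Very big bi-Lipschitz pieces.) For each $\alpha>0$ there is $L$ such that, for all $x\in E$ and $r>0$, some Borel set $K\subset E\cap B(x,r)$ with $\Ha^1(E\cap B(x,r)\setminus K)\leqslant\alpha r$ has an $L$-bi-Lipschitz embedding into $\R$.
\item[(b)] (Corona decomposition.) For each $\eta>0$, $\Delta$ is the disjoint union of a Carleson family $\mathcal B$ and of trees whose tops form a Carleson family. For each tree $S$ there is an $\eta$-Lipschitz graph $\Gamma_S$ over a line such that $\dist(x,\Gamma_S)\leqslant\eta\diam Q$ whenever $x\in Q\in S$.
\end{enumerate}
\end{prop}

\subsection{Hrycak's sets}

We recall Hrycak's construction (see \cite[Appendix A]{Azz21}) and prove the estimates that we need. Identify $\R^2$ with $\mathbb C$. Let $n\geqslant8$ and $\theta=\pi/n$, and let $\{\cdot\}$ denote the fractional part. For $0\leqslant k\leqslant n$ and $s\in[0,1)$, set
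\[
\gamma_k(s):=s+\sum_{j=1}^k\big(e^{ij\theta}-e^{i(j-1)\theta}\big)\,n^{-j}\{n^js\},\qquad\gamma:=\gamma_n .
\]
On each $n$-adic interval $[a,a+n^{-k})$, the map $\gamma_k$ is affine with derivative $e^{ik\theta}$, and $\gamma_k(a)=\gamma_{k-1}(a)$ if $k\geqslant1$. Moreover,
\begin{equation}\label{eq:tail}
|\gamma-\gamma_k|\leqslant\theta\sum_{j>k}n^{-j}\leqslant4n^{-k-2}.
\end{equation}
Let $V_n$ be the closure of $\gamma([0,1))$. It is a finite union of segments, and $0\in V_n\subset B(0,2)$.

\begin{lemma}\label{lem:Hry}
Let $d\geqslant1$ and $W_n:=V_n\times[0,1]^{d-1}\subset\R^{d+1}$. With constants depending only on $d$:
\begin{enumerate}
\item[(i)] $\Ha^d(W_n\cap B(p,r))\leqslant Cr^d$ for every ball;
\item[(ii)] $\Theta(W_n,B(p,r))\geqslant cr^d$ for $p\in W_n$ and $0<r\leqslant1$;
\item[(iii)] if $A:\R^{d+1}\to\R^d$ is affine and $2$-Lipschitz, the closed $n^{-n}$-neighborhood of $A(W_n)$ has measure at most $C_1/n$.
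\end{enumerate}
\end{lemma}

\begin{proof}
By taking products, it suffices to prove (i) and (ii) for $d=1$.

(i) Let $s,t$ lie in distinct intervals of generation $k\leqslant n$ with the same parent. The map $\gamma_k$ sends these intervals into parallel lines at distance at least $n^{-k}\sin\theta\geqslant2n^{-k-1}$. By \eqref{eq:tail}, $|\gamma(s)-\gamma(t)|\geqslant n^{-k-1}$, and so
\[
|s-t|=|\gamma_{k-1}(s)-\gamma_{k-1}(t)|\leqslant|\gamma(s)-\gamma(t)|+8n^{-k-1}\leqslant9|\gamma(s)-\gamma(t)|.
\]
On each interval of generation $n$, $\gamma$ is an isometry. Hence $\gamma$ is injective, it preserves one-dimensional measure, and $\Ha^1(V_n\cap B(p,r))\leqslant18r$.

(ii) Choose $s$ with $|\gamma(s)-p|<r/2$, and let $\rho=r/22$. Let $k\leqslant n$ be maximal with $\rho\leqslant n^{-k}$. Take an interval $J\ni s$ of length $\rho$ inside an interval of generation $k$. For $k<j\leqslant n$, the $j$-th term of $\gamma$ is a sawtooth of slope at most $\theta$ and period $n^{-j}<\rho$, so its variation on $J$ is at most $3\theta\rho$. The variation of $\gamma$ on $J$ is thus at most $(1+3\pi)\rho\leqslant r/2$. Filling the jumps with segments, we see that $\gamma(J)$ lies on a curve of length at most $r/2$ inside $B(p,r)$. Finally, $\Ha^1(\gamma(J))=r/22$.

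(iii) We may assume that $A$ is linear. The linear form $w\mapsto\det(Aw,Ae_3,\dots,Ae_{d+1})$ on $\R^2$ has norm at most $2^d$ and vanishes in some direction. Its modulus is therefore at most $2^d\theta$ at $w=e^{ik\theta}$, for some $0\leqslant k<n$. By \eqref{eq:tail}, the neighborhood of $A(W_n)$ is covered by the closed $2n^{-k-1}$-neighborhoods of the $n^k$ parallelotopes $A(\gamma_k(I)\times[0,1]^{d-1})$, where $I$ has generation $k$. Each parallelotope has diameter at most $2d$ and volume at most $2^d\theta n^{-k}$, so its neighborhood has volume at most $Cn^{-k-1}$.
\end{proof}

\section{Big pieces of Lipschitz graphs in dimension one}\label{sec:one}

In this section $E\subset\R^N$ is uniformly rectifiable of dimension $1$. We assume that $E$ is unbounded until the last paragraph.

\subsection{Perturbation on one piece}

We begin on the real line.

\begin{lemma}\label{lem:line}
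For $\alpha,\delta\in(0,1)$ there is $c>0$ with the following property. If $u:[0,1]\to\R$ is $1$-Lipschitz and $F\subset[0,1]$ is measurable with $|F|\geqslant\alpha$, then $|(u+\xi)(F)|\geqslant c$ for some $6\delta$-Lipschitz function $\xi$.
\end{lemma}

\begin{proof}
\textit{Step 1.} Let $m(I)$ be the mean of $u'$ on a closed dyadic interval $I$. Let $\mathcal P(I)$ be the family of maximal dyadic intervals $P\subset I$ having a child $J$ with $|m(J)-m(I)|>\delta$. Then, for dyadic $J\subset I$,
\begin{equation}\label{eq:stop}
|m(J)-m(I)|\leqslant\delta\quad\text{unless $J$ is strictly contained in a member of }\mathcal P(I).
\end{equation}
Let $\mathcal G(I)$ consist of both children of each member of $\mathcal P(I)$. Set $U_0(I)=I$ and $U_n(I)=\bigcup_{J\in\mathcal G(I)}U_{n-1}(J)$. These sets decrease with $n$. The quantity $D(I)=\int_I|u'-m(I)|^2$ satisfies
\[
D(I)\geqslant\sum_{J\in\mathcal G(I)}\big(D(J)+|J|\,|m(J)-m(I)|^2\big)\geqslant\sum_{J\in\mathcal G(I)}D(J)+\frac{\delta^2}2|U_1(I)|.
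\]
Iterating, and using $D([0,1])\leqslant1$, we get $|U_n([0,1])|\leqslant2/(n\delta^2)$. This is at most $\alpha/2$ for some $n=n(\alpha,\delta)$. It is therefore enough to prove the following claim.

\smallskip
\emph{For all $n\geqslant0$ and $\beta>0$ there is $c_n(\beta)>0$, depending also on $\delta$, with this property. Let $I$ be dyadic, let $F\subset I\setminus U_n(I)$ satisfy $|F|\geqslant\beta|I|$, and let $\lambda$ be affine with $|\lambda'|\leqslant2\delta$. Then some $6\delta$-Lipschitz function $\xi$ on $I$, equal to $\lambda$ at the endpoints, satisfies $|(u+\xi)(F)|\geqslant c_n(\beta)|I|$.}

\smallskip
\textit{Step 2.} We argue by induction, the case $n=0$ being vacuous. Changing signs, we may assume that $m(I)\geqslant0$. Let $I^*$ be a child of $I$ with $|F\cap I^*|\geqslant\beta|I^*|$. Let $\xi_0$ be the continuous function that equals $\lambda$ at the endpoints of $I$, has slope $2\delta$ on $I^*$, and is affine on the other child. It is $6\delta$-Lipschitz.

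If $\mathcal P(I)=\{I\}$, then $I^*\in\mathcal G(I)$. We conclude by replacing $\xi_0$ on $I^*$ with the function given by the induction hypothesis.

Otherwise, let $\mathcal P$ consist of the members of $\mathcal P(I)$ contained in $I^*$, and let $Z$ be $I^*$ minus their interiors. Let $w$ equal $u+\xi_0$ on $Z$ and be affine on each $P\in\mathcal P$. Then $w$ is Lipschitz. By \eqref{eq:stop} and Lebesgue's differentiation theorem, $w'\geqslant\delta$ almost everywhere on $I^*$. If $|F\cap Z|\geqslant\beta|I^*|/2$, we take $\xi=\xi_0$, since $|w(F\cap Z)|\geqslant\delta\beta|I|/4$.

In the remaining case, the intervals $P\in\mathcal P$ with $|F\cap P|\geqslant\beta|P|/4$ have total length at least $\beta|I|/8$. Each has a child in which $F$ has density at least $\beta/4$. On these children we replace $\xi_0$ with the function given by the induction hypothesis. The result $\xi$ is $6\delta$-Lipschitz, and for each such $P$,
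\[
|(u+\xi)(F\cap P)|\geqslant c_{n-1}(\beta/4)\,|P|/2 .
\]
Both $(u+\xi)(P)$ and $w(P)$ lie in the interval $Y_P$ of length $14|P|$ centered at $w(\min P)$. Since $w'\geqslant\delta$, the union of the $Y_P$ has measure at least $\delta\beta|I|/8$. By Vitali's covering lemma, a disjoint subfamily has total length at least $\delta\beta|I|/40$. Summing over it gives $|(u+\xi)(F)|\geqslant c_{n-1}(\beta/4)\,\delta\beta|I|/1120$.
\end{proof}

\begin{lemma}\label{lem:piece}
For $\alpha,\delta\in(0,1)$ there is $c>0$ with the following property. Let $u:\R^N\to\R$ be $1$-Lipschitz, let $x\in E$, and let $F\subset E\cap B(x,r)$ be a Borel set with $\Ha^1(F)\geqslant\alpha r$. Then $|(u+\xi)(F)|\geqslant cr$ for some $\delta$-Lipschitz $\xi:\R^N\to\R$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:DS}(a), applied with $\alpha/2$, gives an $L$-bi-Lipschitz map $\psi:K\to\R$. The set $\psi(F\cap K)$ has measure at least $\alpha r/(2L)$ and lies in an interval of length $2Lr$. After rescaling, apply Lemma~\ref{lem:line} to this set and to a $1$-Lipschitz extension of $L^{-1}u\circ\psi^{-1}$, with $\delta/(6L^2)$ in place of $\delta$. If $\tilde\xi$ is the resulting function, we let $\xi$ be a $\delta$-Lipschitz extension of $L\,\tilde\xi\circ\psi$.
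\end{proof}

\subsection{Gluing the perturbations}

For each $Q\in\Delta$, fix a closed ball $B_Q$ centered in $Q$, of radius $\rho_Q=C\ell(Q)$. The constant is chosen so that $\rho_Q\geqslant\diam Q+\ell(Q)$.

\begin{lemma}\label{lem:select}
Let $\{Q_1,\dots,Q_n\}$ be a finite Carleson family with constant $M$. There are disjoint Borel sets $F_j\subset E\cap B_{Q_j}$ with $\Ha^1(F_j)\geqslant c\,\ell(Q_j)$ such that
\begin{equation}\label{eq:cycle}
\sum_{i=1}^k|x_i-y_i|\leqslant3\sum_{i=1}^k|y_i-x_{i+1}|
\end{equation}
whenever $j_1,\dots,j_k$ are distinct, $x_i,y_i\in F_{j_i}$ and $x_{k+1}=x_1$. The constant $c>0$ depends only on $M$, $N$ and the regularity constant of $E$.
\end{lemma}

\begin{proof}
\textit{Step 1.} For a finite measure $\nu$, set $\nu^*(x)=\sup_{s>0}\nu(B(x,s))/s$. We will use the following fact twice.

\smallskip
\emph{Suppose that $\nu(B(z,s))\leqslant ts$ for all $s\geqslant r$, and that $X\subset E\cap B(z,r)$ has measure at least $C^{-1}r$. Then $\nu^*\leqslant C't$ on at least half of $X$.}

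\smallskip
Indeed, at a point of $X$ the radii $s\geqslant r$ contribute at most $2t$. Smaller radii see only the restriction $\nu_0$ of $\nu$ to $B(z,2r)$, which has mass at most $2tr$. By Vitali's lemma and Ahlfors regularity, $\Ha^1(E\cap\{\nu_0^*>C't\})\leqslant Cr/C'$. The fact follows by taking $C'$ large.

\textit{Step 2.} Order the cubes so that $\ell(Q_j)$ is nonincreasing. Put $r_j=\lambda\ell(Q_j)$, where $\lambda\in(0,1)$ will be fixed below. We choose points $z_j\in Q_j$ by downward induction. Given $z_l$ for $l>j$, let
\[
\nu_j:=\sum_{l>j}r_l\,\delta_{z_l}.
\]
If $s\geqslant\ell(Q_j)$, the cubes $Q_l$ with $l>j$ that meet a ball $B(z,s)$ lie in boundedly many cubes of size comparable to $s$. The Carleson condition then gives $\nu_j(B(z,s))\leqslant C\lambda s$. Step 1 with $X=Q_j$ provides $z_j\in Q_j$ such that $\nu_j^*(z_j)\leqslant C\lambda$. Step 1 with $X=E\cap B(z_j,r_j)$ then shows that
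\[
F_j:=\{x\in E\cap B(z_j,r_j):\nu_j^*(x)\leqslant C_2\lambda\}
\]
has measure at least $cr_j$. Here $C_2$ does not depend on $\lambda$, and we fix $\lambda$ so that $C_2\lambda\leqslant1/4$.

\textit{Step 3.} Inequality \eqref{eq:cycle} is trivial for $k=1$. Let $k\geqslant2$. After a cyclic permutation, $j_1$ is the least index. Put
\[
a=\sum_{i=1}^k|y_i-x_{i+1}|,\qquad b=\sum_{i=2}^k2r_{j_i}.
\]
The points $z_{j_2},\dots,z_{j_k}$ lie in $B(y_1,a+b)$. Since $y_1\in F_{j_1}$,
\[
b/2\leqslant\nu_{j_1}(B(y_1,a+b))\leqslant(a+b)/4 .
\]
Thus $b\leqslant a$. It follows that $\sum_{i\geqslant2}|x_i-y_i|\leqslant a$ and $|x_1-y_1|\leqslant a+b\leqslant2a$, which proves \eqref{eq:cycle}. A point common to two of the sets $F_j$ would give a cycle with $a=0<b$, so these sets are disjoint.
\end{proof}

\begin{prop}\label{prop:glue}
Let $\mathcal Q$ be a Carleson family, let $u:\R^N\to\R$ be $1$-Lipschitz and let $0<\delta<1$. There is a $\delta$-Lipschitz function $\xi:\R^N\to\R$ such that
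\begin{equation}\label{eq:glue}
|(u+\xi)(E\cap B_Q)|\geqslant c\,\ell(Q)\qquad\text{for all }Q\in\mathcal Q .
\end{equation}
Here $c>0$ depends only on $\delta$, $N$, the Carleson constant and the constants of $E$.
\end{prop}

\begin{proof}
Suppose first that $\mathcal Q$ is finite, and take the sets $F_j$ of Lemma~\ref{lem:select}. Lemma~\ref{lem:piece} gives $\delta/3$-Lipschitz functions $\xi_j$ with $|(u+\xi_j)(F_j)|\geqslant c\,\ell(Q_j)$. We use the classical construction of a potential on a weighted directed graph. For $i\neq j$, give the edge from $i$ to $j$ the weight
\[
w(i,j):=\inf\{\delta|y-x|+\xi_i(y)-\xi_j(x)\ :\ y\in F_i,\ x\in F_j\}.
\]
By \eqref{eq:cycle}, every cycle has nonnegative weight. Hence the least weight $c_j$ of a path from $1$ to $j$ is finite, and $c_j-c_i\leqslant w(i,j)$. These inequalities say that the function equal to $\xi_j+c_j$ on each $F_j$ is $\delta$-Lipschitz. Any $\delta$-Lipschitz extension satisfies \eqref{eq:glue}.

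In general, exhaust $\mathcal Q$ by finite subfamilies and normalize the corresponding functions $\xi^{(n)}$ to vanish at $0$. A subsequence converges locally uniformly to some $\xi$. Every neighborhood of the compact set $(u+\xi)(E\cap B_Q)$ contains $(u+\xi^{(n)})(E\cap B_Q)$ for large $n$ in the subsequence. So \eqref{eq:glue} passes to the limit.
\end{proof}

\subsection{Construction of the homeomorphism}

\begin{proof}[Proof (Theorem~\ref{th:A})]
Let $\sigma=N^{-1/2}$, and take the corona decomposition with $\eta=\sigma/10$. Let $\mathcal Q$ consist of $\mathcal B$ and the minimal cubes of all the trees. This is a Carleson family. Indeed, the minimal cubes of one tree are disjoint, and a tree with a member inside a cube $R$ either has its top inside $R$ or has $R$ as a member.

Apply Proposition~\ref{prop:glue} to each coordinate $u(x)=x_i$, with $\delta=\varepsilon\sigma/10$. We get functions $\Phi_i(x)=x_i+\xi_i(x)$. The map $\Phi=(\Phi_1,\dots,\Phi_N)$ satisfies $\Lip(\Phi-\id)\leqslant\varepsilon/10$, so it is a bi-Lipschitz homeomorphism of $\R^N$. We claim that
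\begin{equation}\label{eq:allcubes}
\max_i|\Phi_i(E\cap2B_R)|\geqslant c\,\ell(R)\qquad\text{for every }R\in\Delta .
\end{equation}

This is known for $R\in\mathcal B$, so let $R$ belong to a tree $S$. The graph $\Gamma_S$ lies over a line with unit direction $v$. Choose $i$ with $|v_i|\geqslant\sigma$. For $x,y\in\Gamma_S$,
\begin{equation}\label{eq:expand}
|\Phi_i(x)-\Phi_i(y)|\geqslant\Big(\frac{\sigma-\eta}{1+\eta}-\delta\Big)|x-y|\geqslant\frac\sigma2|x-y| .
\end{equation}
The points of $R$ that lie in no minimal cube of $S$ belong to $\Gamma_S$. If they carry half of the measure of $R$, then \eqref{eq:expand} gives \eqref{eq:allcubes}.

Otherwise, the minimal cubes $Q\subset R$ of $S$ cover half of $R$. For each of them, choose $y_Q\in\Gamma_S\cap B_Q$. By Vitali's lemma and Ahlfors regularity, there is a subfamily $\mathcal M$ for which the balls $B(y_Q,10\rho_Q/\sigma)$ are disjoint and $\sum_{Q\in\mathcal M}\ell(Q)\geqslant c\,\ell(R)$. For distinct $Q,Q'\in\mathcal M$, \eqref{eq:expand} gives
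\[
|\Phi_i(y_Q)-\Phi_i(y_{Q'})|\geqslant5(\rho_Q+\rho_{Q'}).
\]
Since $\Phi_i(B_Q)$ lies within $4\rho_Q$ of $\Phi_i(y_Q)$, the sets $\Phi_i(E\cap B_Q)$, $Q\in\mathcal M$, are disjoint. Also $B_Q\subset2B_R$. Summing \eqref{eq:glue} over $\mathcal M$ proves \eqref{eq:allcubes}.

Every ball $B(x,r)$ with $x\in E$ contains $2B_R$ for some cube with $\ell(R)\geqslant cr$. Hence
\begin{equation}\label{eq:allballs}
\max_i|\Phi_i(E\cap B(x,r))|\geqslant cr .
\end{equation}
The uniformly rectifiable set $\Phi(E)$ thus has big projections, and Proposition~\ref{prop:proj} shows that it has BPLG.

If $E$ is bounded, apply the above to the union of $E$ and a line at distance $\diam E$ from $E$. This union is uniformly rectifiable. The balls $B(x,r)$ with $x\in E$ and $r<\diam E$ miss the line, so \eqref{eq:allballs} holds for $E$ itself, and we conclude as before.
\end{proof}

\section{Towers}\label{sec:tower}

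In this section and the next, $d\geqslant2$, and the constants $c,C$ depend only on $d$. Points of $\R^{d+1}$ are written $(x,t)\in\R^d\times\R$, and $t$ is called the height. A set is \emph{polyhedral} if it is a finite union of compact convex polytopes of dimension $d$, which we call its faces.

\subsection{Definition of the towers}

Fix $n\geqslant8$ and $k\geqslant1$. From now on, cubes are the closed dyadic subcubes of $Q_0=[0,1]^d$. We write $Q=\sigma_Q(Q_0)$, where $\sigma_Q(x)=x_Q+\ell(Q)x$. Let $G$ be the union of the boundaries of the $2^d$ children of $Q_0$. With $z=(\frac14,\dots,\frac14)$ and $\kappa=\frac1{8d}$, set
\[
H:=z+\kappa\big(V_n\times[0,1]^{d-2}\big)\subset B(z,1/8).
\]

We \emph{mark} cubes by induction on the generation. The cube $Q_0$ is marked. Another cube $Q$ is marked if it is disjoint from $\sigma_R(H)$ for every marked $R\supsetneq Q$. The marking does not depend on $k$, and
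\begin{equation}\label{eq:marked}
\text{almost every point of $Q_0$ lies in infinitely many marked cubes.}
\end{equation}
Indeed, let $x$ avoid all the null sets $\partial R$ and $\sigma_R(H)$. If only finitely many marked cubes $R$ contained $x$, every small cube containing $x$ would miss the corresponding compact sets $\sigma_R(H)$, and would be marked.

Define the cross-sections
\[
K_Q:=\sigma_Q(G\cup H)\ \text{ if $Q$ is marked},\qquad K_Q:=\sigma_Q(G)\ \text{ otherwise}.
\]
Next, define lengths by $h_{k+1}=0$ and, for $i=k,\dots,0$,
\begin{equation}\label{eq:lengths}
a_i=2+2^dh_{i+1},\qquad b_i=5d\,16^ka_i,\qquad h_i=a_i+2b_i .
\end{equation}
Note that $b_i\geqslant2b_{i+1}$ for $i<k$. We write $h=h_0$.

To each cube $Q$ of generation $i\leqslant k$ we attach concentric closed intervals $J_Q\subset I_Q$, of lengths $a_i$ and $h_i$. We start with $I_{Q_0}=[0,h]$. Given $I_Q$, let $t_Q=\min J_Q$. If $i<k$, we cut $J_Q$ into $[t_Q,t_Q+2]$ and $2^d$ intervals of length $h_{i+1}$. The latter are the intervals $I_{Q'}$ of the children $Q'$ of $Q$.

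Let $\chi_Q$ be the continuous function equal to $1$ on $J_Q$, equal to $0$ outside $I_Q$, and affine on the two intervals in between. Set
\[
S_Q:=\big\{\big(x_Q+\chi_Q(t)(x-x_Q),\,t\big)\ :\ x\in K_Q,\ t\in I_Q\big\}.
\]
This is the cylinder $K_Q\times J_Q$ with a very long cone attached at each end.

\begin{definition}[Tower]
The tower $T=T_{n,k}\subset Q_0\times[0,h]$ is the union of the sets $S_Q$ over the cubes of generation at most $k$. Its axis is the segment $\{0\}\times[0,h]\subset T$. Its wall is the hyperplane $\Pi=\{x_1=0\}$ of $\R^{d+1}$.
\end{definition}

The tower is polyhedral. For $0<t<h$, the cubes $Q$ such that $t$ is interior to $I_Q$ form a chain $Q_0\supset\dots\supset Q_i$, and the slice $T^t=\{x:(x,t)\in T\}$ is
\begin{equation}\label{eq:slice}
T^t=K_{Q_0}\cup\dots\cup K_{Q_{i-1}}\cup\big(x_{Q_i}+\chi_{Q_i}(t)(K_{Q_i}-x_{Q_i})\big).
\end{equation}

For a marked cube $Q$ of generation at most $k$, let $r_Q=\kappa\ell(Q)/2$ and
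\[
W^Q:=\sigma_Q(H)\times[t_Q,t_Q+2r_Q],\qquad B^Q:=B\big((\sigma_Q(z),t_Q+r_Q),\,r_Q\big).
\]
The set $W^Q\subset K_Q\times J_Q$ is a translate of $2r_QW_n$, and it contains the center of $B^Q$. We call $B^Q$ a \emph{window}. At the heights met by $B^Q$, the slice is $\bigcup_{R\supset Q}K_R$. The projection of $B^Q$ to $\R^d$ lies in the interior of a child of $Q$. Since $Q$ is marked, it follows that
\begin{equation}\label{eq:window}
B^Q\subset Q_0\times(0,h)\qquad\text{and}\qquad(T\cup\Pi)\cap B^Q\subset W^Q .
\end{equation}

\subsection{Measure bounds and big pieces}

A \emph{column} is a finite union of consecutive translates $T+(0,lh)$, $l=0,\dots,q-1$. The constants below do not depend on $n$, $k$ or $q$.

\begin{lemma}\label{lem:upper}
A column $Y$ satisfies $\Ha^d(Y)\leqslant C_0qh$, and $\Ha^d(Y\cap B(p,r))\leqslant C_0r^d$ for every ball.
\end{lemma}

\begin{proof}
Since $b_i\geqslant\sqrt d$, each face contains a segment making an angle at most $\pi/4$ with the vertical. The slices lie in $Q_0$. By the coarea formula, it is thus enough to show that
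\[
\Ha^{d-1}(T^t\cap B(x,r))\leqslant Cr^{d-1}\qquad\text{for all }x,r,t .
\]
By Lemma~\ref{lem:Hry}(i) in dimension $d-1$, any single homothetic copy of $G\cup H$ satisfies this bound. This takes care of the last term in \eqref{eq:slice}. The cubes of the chain with $\ell(Q)\leqslant16r$ contribute at most $C\sum\ell(Q)^{d-1}\leqslant Cr^{d-1}$, because $d\geqslant2$.

Consider the cubes of the chain with $\ell(Q)>16r$. Their sets $\sigma_Q(G)$ lie in the hyperplanes of one dyadic grid of mesh greater than $8r$, and at most $d$ of these hyperplanes meet $B(x,r)$. If $Q\subsetneq R$ are two such cubes and both are marked, then $\sigma_R(H)$ misses $Q$, so
\[
\dist(\sigma_Q(H),\sigma_R(H))\geqslant\ell(Q)/8>2r .
\]
Hence at most one of these copies of $H$ meets $B(x,r)$.
\end{proof}

\begin{lemma}\label{lem:lower}
For all $p\in T$ and $r>0$, we have $\Theta(T\cup\Pi,B(p,r))\geqslant c_0r^d$.
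\end{lemma}

\begin{proof}
Let $p=(x,t)\in S_Q$, and let $w=\chi_Q(t)\ell(Q)$. We first show that
\begin{equation}\label{eq:local}
\Theta(T,B(p,r))\geqslant c\min(r,w)^d .
\end{equation}
We may assume that $w>0$. Let $J$ be the interval of length $w$ that starts at $t$ and points towards the middle of $I_Q$. On $J$, the function $\chi_Q/\chi_Q(t)$ is $1/w$-Lipschitz and takes values in $[1,2]$. So the map
\[
(y,s)\mapsto\Big(x_Q+\frac{\chi_Q(s)}{\chi_Q(t)}\,y,\ s\Big)
\]
is $C$-bi-Lipschitz on $[0,w]^d\times J$. It sends $wK\times J$ onto a subset of $S_Q$ containing $p$, where $K$ is $G$ or $G\cup H$. Now $K\times[0,1]$ is a union of unit $d$-cubes and of translates of $\kappa W_n$. Thus \eqref{eq:local} follows from Lemma~\ref{lem:Hry}(ii).

If $|x-x_Q|\geqslant r/2$, then $\sqrt d\,w\geqslant r/2$ and we are done. Otherwise, let $R\supset Q$ be the largest cube with $|x-x_R|<r/2$, and let $p'=(x_R,t)$. Then $B(p',r/2)\subset B(p,r)$. If $R=Q_0$, then $p'\in\Pi$, and the wall provides the required piece. If not, the parent $\hat R$ of $R$ satisfies $\sqrt d\,\ell(\hat R)\geqslant|x-x_{\hat R}|\geqslant r/2$. Since $p'\in K_{\hat R}\times J_{\hat R}$, we can apply \eqref{eq:local} to $B(p',r/2)$ with $w=\ell(\hat R)$.
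\end{proof}

\subsection{Rigidity of Lipschitz maps}

Let $\tau=1/(2hb_0)$. We say that a $1$-Lipschitz map $f:\R^{d+1}\to\R^n$ is \emph{taut} on $T$ if there is $\Lambda\leqslant1$ such that
\[
\str(f,I)\leqslant\Lambda\ \text{ for every segment }I\subset T,\qquad\str(f,\{0\}\times[0,h])\geqslant\Lambda-\tau .
\]
The target dimension is taken equal to the parameter $n$ only to save an index.

\begin{lemma}\label{lem:rigid}
Let $f$ be taut on $T_{n,k}$. There are $v\in\R^n$ with $|v|\leqslant1$ and a map $g:Q_0\to\R^n$ such that
\begin{align}
|g(x)-g(y)|&\leqslant|x-y|+2d\,2^{-k}&&\text{for }x,y\in Q_0,\label{eq:glip}\\
|f(x,t)-tv-g(x)|&\leqslant2\cdot4^{-k}&&\text{for }(x,t)\in K_Q\times J_Q,\label{eq:gclose}
\end{align}
where $Q$ is any cube of generation at most $k$.
\end{lemma}

\begin{proof}
Let $v=(f(0,h)-f(0,0))/h$, so that $\Lambda-\tau\leqslant|v|\leqslant\Lambda$. Put $u(x,t)=f(x,t)-tv$.

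\textit{Step 1.} We show that
\begin{equation}\label{eq:osc}
|u(x,t)-u(x,s)|\leqslant4^{-k}\qquad\text{for }x\in K_Q\text{ and }s,t\in J_Q .
\end{equation}
Let $Q_0\supset\dots\supset Q_i=Q$ be the ancestors of $Q$. Put $y_l=x_{Q_{l+1}}$ for $l<i$ and $y_i=x$, so that $y_l\in K_{Q_l}$. Consider the polygonal path
\[
t\mapsto\Big(\sum_{l=0}^i\chi_{Q_l}(t)(y_l-x_{Q_l}),\ t\Big),\qquad0\leqslant t\leqslant h .
\]
If $l$ is the last index with $t\in I_{Q_l}$, the sum equals $x_{Q_l}+\chi_{Q_l}(t)(y_l-x_{Q_l})$. So the path lies in $T$, joins the ends of the axis, and contains $\{x\}\times J_Q$.

The path is vertical except for two segments for each $l\leqslant i$, which have height $b_l$ and horizontal extent at most $\sqrt d$. Its length is therefore $h+e$, with
\[
0\leqslant e\leqslant\sum_{l\leqslant i}\frac d{b_l}\leqslant\frac{2d}{b_i}.
\]
Let $F$ be $f$ composed with the arc-length parametrization of the path. Then $|F'|\leqslant\Lambda$ and $\int F'=hv$. Hence
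\[
\int_0^{h+e}|F'-v|^2\leqslant h(\Lambda^2-|v|^2)+e(\Lambda^2+|v|^2)\leqslant2h\tau+2e\leqslant\frac{5d}{b_i}.
\]
The Cauchy--Schwarz inequality on $\{x\}\times J_Q$ bounds the left side of \eqref{eq:osc} by $(5d\,a_i/b_i)^{1/2}$. By \eqref{eq:lengths}, this equals $4^{-k}$.

\textit{Step 2.} Let $R\neq R'$ be cubes of generation $k$ with a common point $x$, and let $Q$ be their smallest common ancestor. The point $x$ lies in two children of $Q$, so $x\in K_Q$. Also $t_R,t_{R'}\in J_Q$. By \eqref{eq:osc},
\begin{equation}\label{eq:jump}
|u(x,t_R)-u(x,t_{R'})|\leqslant4^{-k}.
\end{equation}
For each $x\in Q_0$, choose a cube $R\ni x$ of generation $k$ and set $g(x)=u(x,t_R)$.

A segment in $Q_0$ splits into at most $d\,2^k$ segments, each inside one cube $R$ of generation $k$. Each map $u(\cdot,t_R)$ is $1$-Lipschitz. Using \eqref{eq:jump} at most $d\,2^k+1$ times gives \eqref{eq:glip}.

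Finally, let $(x,t)\in K_Q\times J_Q$, and choose $R\subset Q$ of generation $k$ containing $x$. Then $t_R\in J_Q$, and \eqref{eq:osc} and \eqref{eq:jump} give \eqref{eq:gclose}.
\end{proof}

\begin{prop}\label{prop:collapse}
For every $n\geqslant8$ there is $k$ with the following property. If $f$ is taut on $T_{n,k}$, there is a marked cube $Q$ of generation at most $k$ such that
\[
|A(f(W^Q))|\leqslant\frac{C_1}n(2r_Q)^d\quad\text{for all linear }A:\R^n\to\R^d\text{ with }\|A\|\leqslant1 .
\]
\end{prop}

\begin{proof}
Suppose that for every $k$ the conclusion fails for some taut map $f_k$. Take $v_k$ and $g_k$ from Lemma~\ref{lem:rigid}. By \eqref{eq:glip} and the Arzel\`a--Ascoli argument, a subsequence of $g_k-g_k(0)$ converges uniformly to a $1$-Lipschitz map $g:Q_0\to\R^n$.

By Rademacher's theorem and \eqref{eq:marked}, $g$ is differentiable at an interior point $x_0$ that lies in arbitrarily small marked cubes. Fix a marked cube $Q\ni x_0$ so small that
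\[
|g(x)-g(x_0)-Dg(x_0)(x-x_0)|\leqslant n^{-n}r_Q\qquad\text{for }x\in Q .
\]
Take $k$ large in the subsequence. By \eqref{eq:gclose}, on $W^Q$ the map $f_k$ is within $2n^{-n}r_Q$ of an affine map with linear part $(x,t)\mapsto Dg(x_0)x+tv_k$. This affine map is $2$-Lipschitz, and so is its composition with any $A$ of norm at most $1$. Since $W^Q$ is a translate of $2r_QW_n$, Lemma~\ref{lem:Hry}(iii) gives the conclusion for $f_k$. This is a contradiction.
\end{proof}

For each $n\geqslant8$ we fix such a $k$. We write $T_n$ for the tower and $\tau_n$ for its constant $\tau$.

\section{The counterexample in higher dimension}\label{sec:counter}

\subsection{Construction of the set}

A segment $I$ in a polyhedral set $P$ is \emph{flat} if $P$ coincides with a hyperplane $\Pi_I$ in a neighborhood of $I$.

\begin{lemma}\label{lem:segments}
Let $P$ be polyhedral and let $0<\delta\leqslant1$. There is a finite family $\mathcal I$ of disjoint flat segments of $P$ such that
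\[
\max_{I'\in\mathcal I}\str(f,I')\geqslant\str(f,I)-\delta
\]
for every segment $I\subset P$ of length at least $\delta$ and every $1$-Lipschitz map $f$.
\end{lemma}

\begin{proof}
The stretch $\str(f,I)$ is continuous in $I$, uniformly in $f$. By compactness it is enough, up to an error $\delta/3$, to treat finitely many segments. After cutting them, we may assume that each lies in one face.

Let $\Sigma$ be a finite union of affine subspaces of dimension $d-1$ containing the relative boundaries of the faces and the pairwise intersections of their distinct affine hulls. A segment that lies in a face and misses $\Sigma$ is flat.

Move the endpoints of our segments slightly within their faces, so that no endpoint is in $\Sigma$ and no two segments are collinear. This is possible because $d\geqslant2$, and it can be done with a further error of at most $\delta/3$. Each segment now meets $\Sigma$ and the other segments in finitely many points. Remove from it relatively open intervals around these points, of total relative length at most $\delta/3$. The remaining segments form $\mathcal I$.
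\end{proof}

Fix a sequence $(n_j)_{j\geqslant1}$ of integers at least $8$, in which every such integer occurs infinitely often. We build polyhedral sets $E_0\subset E_1\subset\cdots$, starting with $E_0=[0,1]^d\times\{0\}$.

Given $E_{j-1}$, let $\mathcal I_j$ be the family of Lemma~\ref{lem:segments} with $\delta=1/j$. Choose $s_j\in(0,1)$ so that the $3s_j$-neighborhoods of the segments $I\in\mathcal I_j$ are disjoint, and $E_{j-1}$ coincides with $\Pi_I$ in each of them.

Cut each $I\in\mathcal I_j$ into $q_j$ equal parts. Place along $I$ a similar copy of a column of $q_j$ towers $T_{n_j}$, so that the axes are the parts of $I$ and the wall is $\Pi_I$. Let $Y_j$ be the union of these columns, and set $E_j=E_{j-1}\cup Y_j$.

The similarity ratio $\lambda_I$ tends to $0$ as $q_j\to\infty$. By Lemma~\ref{lem:upper}, the column on $I$ has measure at most $C_0\lambda_I^{d-1}\Ha^1(I)$. Since $d\geqslant2$, we can take $q_j$ so large that:
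\begin{enumerate}
\item[(C1)] the copies of the box $Q_0\times[0,h]$ placed on $I$ lie within $4^{-j}s_j$ of $I$;
\item[(C2)] $\Ha^d(Y_j)\leqslant2^{-j}s_j^d$;
\item[(C3)] $\Ha^d(Y_j)\leqslant2^{-j}r^d/n_i$ whenever $r$ is the radius of a window of a tower placed at a step $i<j$.
\end{enumerate}
Let $E_\infty=\bigcup_jE_j$, and let $E$ be its closure. By (C1), $E$ is compact.

\subsection{Uniform rectifiability}

\begin{prop}\label{prop:UR}
The set $E$ is uniformly rectifiable, and $\Ha^d(E\setminus E_\infty)=0$.
\end{prop}

\begin{proof}
\textit{The upper bound.} We show by induction that, for every ball,
\[
\Ha^d(E_j\cap B(p,r))\leqslant(\omega_d+C_0+1-2^{-j})\,r^d .
\]
This is clear for $j=0$. The induction step is immediate if the ball misses $Y_j$, and it follows from (C2) if $r\geqslant s_j$. In the remaining case, the ball lies in the $3s_j$-neighborhood of one segment $I\in\mathcal I_j$. There $E_j$ is the union of a hyperplane and one column, and Lemma~\ref{lem:upper} applies.

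\textit{The lower bound.} Decreasing $c_0$ to cover the case $j=0$, we show that
\[
\Theta(E_j,B(p,r))\geqslant c_0\prod_{i=1}^j(1-4^{-i})^d\,r^d\qquad\text{for }p\in E_j,\ 0<r\leqslant1 .
\]
In the induction step we may assume that $p$ lies in a tower placed on some $I\in\mathcal I_j$. If $r\leqslant s_j$, then $\Pi_I\cap B(p,r)\subset E_j$, and Lemma~\ref{lem:lower} applies. If $r>s_j$, then by (C1) the ball contains $B(p',(1-4^{-j})r)$ for some $p'\in I$, and the induction hypothesis applies.

The infinite product is positive. So the restriction $\mu$ of $\Ha^d$ to $E_\infty$ satisfies
\[
cr^d\leqslant\Theta(E_\infty,B(p,r))\leqslant\mu(B(p,r))\leqslant Cr^d\qquad\text{for }p\in E,\ 0<r\leqslant1 .
\]
By Vitali's lemma, the lower bound gives $\Ha^d(X)\leqslant C\mu(X)$ for Borel sets $X\subset E$. Hence $\Ha^d(E\setminus E_\infty)=0$. Since $\diam E\leqslant C$, the proposition follows.
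\end{proof}

\subsection{Lipschitz images of the set}

\begin{proof}[Proof (Theorem~\ref{th:B})]
We may assume that $f$ is $1$-Lipschitz and defined on $\R^{d+1}$. Let $\Lambda\leqslant1$ be the supremum of $\str(f,I)$ over all segments $I$ contained in one of the sets $E_j$. Fix $n\geqslant\max(m,8)$, and view $f$ as a map into $\R^n$.

Choose $i$ and a segment $I\subset E_i$ with $\str(f,I)\geqslant\Lambda-\tau_n/2$. Then choose $j>i$ such that $n_j=n$ and $1/j\leqslant\min(\Ha^1(I),\tau_n/2)$. By Lemma~\ref{lem:segments}, some segment of $\mathcal I_j$ has stretch at least $\Lambda-\tau_n$, and so does one of its $q_j$ parts. This part is the axis of a tower contained in $E_j$. By the definition of $\Lambda$, the map $f$, once rescaled, is taut on that tower.

Proposition~\ref{prop:collapse} and \eqref{eq:window} now give a window $B=B(p,r)$ of this tower, with $p\in E$ and $r<1$, such that
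\[
|A(f(E_j\cap B))|\leqslant2^dC_1r^d/n\qquad\text{whenever }\|A\|\leqslant1 .
\]
By (C3) and Proposition~\ref{prop:UR}, $\Ha^d(E\setminus E_j)\leqslant r^d/n$. Since $A\circ f$ is $1$-Lipschitz,
\[
|A(f(E\cap B))|\leqslant(2^dC_1+1)\,r^d/n .
\]
For $n$ large, this is \eqref{eq:collapse}.

If $f$ is $L$-bi-Lipschitz on $E$, then $f(E)\cap B(f(p),r/L)\subset f(E\cap B(p,r))$. So $f(E)$ does not have big projections, and therefore does not have BPLG.
\end{proof}

\section{Application to bi-Lipschitz changes of variables}\label{sec:appl}

We return to the invariance of BPLG. Theorem~\ref{th:A} shows that it fails even for global, almost isometric maps.

\begin{cor}\label{cor:noninv}
Let $1\leqslant d<N$ and $0<\varepsilon<1$. There are a compact set $F\subset\R^N$ of dimension $d$ with BPLG and a homeomorphism $\Psi$ of $\R^N$ with $\Lip(\Psi-\id)\leqslant\varepsilon$ such that $\Psi(F)$ does not have BPLG.
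\end{cor}

\begin{proof}
With $(n_j)$ as in Section~\ref{sec:counter}, let
\[
X:=\big([0,1]\times\{0\}\big)\cup\bigcup_{j\geqslant1}\big((0,2^{-j})+2^{-j-4}V_{n_j}\big)\subset\R^2 .
\]
For the $j$-th piece, the diameter, the distance to the segment and the distance to the other pieces are all comparable to $2^{-j}$. By Lemma~\ref{lem:Hry}(i) and (ii), $X$ is uniformly rectifiable. By Lemma~\ref{lem:Hry}(iii), the set $X\times[0,1]^{d-1}\subset\R^{d+1}\subset\R^N$ does not have big projections.

Let $\Phi$ be the homeomorphism of $\R^2$ given by Theorem~\ref{th:A} for $X$ and $\varepsilon/2$. We take $F=\Phi(X)\times[0,1]^{d-1}$ and $\Psi=\Phi^{-1}\times\id$.
\end{proof}

\begin{rmk}
The map in Theorem~\ref{th:A} cannot in general be of class $C^1$. Each $V_n$ occurs in $X$ at arbitrarily small scales near the origin. By Lemma~\ref{lem:Hry}(iii), a bi-Lipschitz map that is differentiable at the origin cannot give $X$ big projections.
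\end{rmk}

\begin{rmk}
Corollary~\ref{cor:noninv} does not affect the conclusion of \cite[Section 7.2]{Mac25} about Plateau-quasi-minimizers, because one can transfer Condition B in place of BPLG. Indeed, let $\phi$ be $L$-bi-Lipschitz between open subsets of $\R^N$. It preserves Ahlfors regularity, and by invariance of domain $\phi(B(x,r))\supset B(\phi(x),r/L)$ for every ball in its domain. So $\phi$ preserves Condition B, and \cite{Dav88} then gives BPLG for the image.
\end{rmk}

\end{document}
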